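\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\He}{\mathrm{He}}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1.}\ }

\begin{document}
\title{How many cumulant conditions are needed to estimate $s$-th order spectra without the curse of dimensionality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the cumulants of a stationary time series are absolutely summable up to order $q$, and those of order $s$ remain summable against a weight of degree $k$. Lag-windows estimate the $s$-th order spectrum at the rate $N^{-2k/(2k+s-1)}$, whose exponent tends to zero as $s$ grows. We show that the minimax mean integrated square error is of order $N^{-(2k+s-1)/(2k+2s-2)}$, faster than $N^{-1/2}$ for every $s$, when $\lfloor q/2s\rfloor>1+(s-1)/2k$. When this inequality is reversed, every estimator is slower by a power of $N$, and for $q=2s$ the lag-window rate is minimax. For the bispectrum with $k>1$, the minimax rate is $N^{-k/(k+1)}$ for $6\le q\le11$ and $N^{-(k+1)/(k+2)}$ for $q\ge12$. For large $q$, a data-dependent threshold attains the fast rate without knowledge of $k$ and without logarithmic loss.
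\end{abstract}

\section{Introduction}

The $s$-th order spectral density is a function of $s-1$ frequencies, and its estimators become less accurate as $s$ increases. The usual assumptions go back to Brillinger and Rosenblatt \cite{B65,BR}: the cumulants are absolutely summable, and a polynomial weight in the sum measures smoothness. For a weight of degree $k$, Berg and Politis \cite[Theorem 1(i)]{BP} obtain the mean square error $O(N^{-2k/(2k+s-1)})$ with a flat-top lag-window. Such a window exploits any amount of smoothness, but the exponent still tends to zero with $s$. Is this the best that the assumptions allow?

For integrated error, the answer turns on a hypothesis usually regarded as technical, namely the number $q$ of orders at which the cumulants are summable. A variance calculation uses $q=2s$. Under that hypothesis we prove that no estimator improves on the lag-window rate. With enough further conditions, thresholding the sample cumulants gives a rate faster than $N^{-1/2}$ at every order $s$. We find the number of conditions at which this optimal rate sets in, for all $s\ge2$ and $k\ge1$. For the trispectrum with $k=1$, for instance, lag-windows give $N^{-2/5}$. The rate $N^{-5/8}$ is attainable with $24$ cumulant conditions and unattainable with $23$.

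The upper bounds build on known ideas. The fast exponent is the one given by Gaussian sequence theory for $\ell_1$ bodies \cite{DJ}, and the dimension-free effect of an $\ell_1$ condition on Fourier coefficients is familiar from Barron \cite{Barron}. Thresholding under finitely many moments is studied in \cite{AH,DeJ}. For $s=2$, Neumann \cite{Neumann} thresholds wavelet coefficients of the periodogram, and Paparoditis and Politis \cite{PP} threshold the correlogram. Tang et al.\ \cite{Tang} recently obtained minimax rates for tapered cumulant tensors under entrywise decay. None of these determines the minimax risk under cumulant summability.

The main work lies in the lower bounds. The noise in the sample cumulants cannot be chosen freely, since all of it comes from a single realization. We construct stationary processes whose sample cumulants have large spurious values at random lags, although their moments up to order $q$ agree \emph{exactly} with those of a finitely dependent process. The last step of the construction extends a duality argument of O'Donnell and Zhao \cite{OZ} to dependent reference laws. Stationary $q$-wise independent sequences were used earlier as counterexamples to the central limit theorem \cite{BrP}.

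Section 2 defines the estimator and states the minimax rates. Section 3 gives the threshold selection procedure, and Section 4 specializes to the bispectrum. All proofs are in the appendix.

\section{Asymptotic performance of a thresholded estimator}

Let $X_1,\dots,X_N$ be observed from a real, strictly stationary series with unknown mean. Write $C_j(\tau_1,\dots,\tau_{j-1})=\cum(X_{\tau_1},\dots,X_{\tau_{j-1}},X_0)$. Fix $s\ge2$, and put $d=s-1$, $C=C_s$ and
\[
f(\omega)=(2\pi)^{-d}\sum_{\tau\in\mathbb Z^d}C(\tau)e^{-i\tau\cdot\omega}.
\]
With the convention $\tau_s=0$, we use the norm $\|\tau\|=\max_{i,j\le s}|\tau_i-\tau_j|$, which is invariant under the symmetries of $C$. For an integer $q\ge2s$ and reals $k\ge1$, $K>0$, let $\cP=\cP(q,k,K)$ consist of the series with $\E|X_0|^q<\infty$ and
\begin{equation}\label{class}
\sum_\tau|C_j(\tau)|\le K\quad(2\le j\le q),\qquad \sum_\tau\|\tau\|^k|C(\tau)|\le K.
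\end{equation}
The minimax risk is
\[
R_N=\inf_{\hat f}\sup_{\cP}\E\|\hat f-f\|^2,\qquad \|g\|^2=\int_{[-\pi,\pi]^d}|g(\omega)|^2d\omega,
\]
where the infimum is over all estimators. The symbols $\lesssim$ and $\asymp$ refer to large $N$, with constants depending on $s,q,k,K$.

Let $\mathcal T(\tau)$ be the set of the $N-\|\tau\|$ times $t$ for which all $t+\tau_i$ lie in $\{1,\dots,N\}$. Let $\widehat C(\tau)$ be the joint cumulant of the empirical distribution of $(X_{t+\tau_1},\dots,X_{t+\tau_s})$, $t\in\mathcal T(\tau)$. Group the lags into the shells $S_0=\{0\}$ and $S_j=\{\tau:2^{j-1}\le\|\tau\|<2^j\}$, keeping those with $2^j\le\sqrt N$. Given thresholds $x_j\ge0$, set
\begin{equation}\label{est}
\hat f(\omega)=(2\pi)^{-d}\sum_j\sum_{\tau\in S_j}\operatorname{sign}(\widehat C(\tau))\,\big(|\widehat C(\tau)|-x_j\big)_+\,e^{-i\tau\cdot\omega}.
\end{equation}
By (\ref{class}), $\sum_{S_j}|C(\tau)|\le r_j$, where $r_0=K$ and $r_j=K2^{-(j-1)k}$ for $j\ge1$. In this section $x_j$ is the smallest $x\ge0$ with $\sum_{S_j}(|\widehat C(\tau)|-x)_+\le r_j$. This choice does not involve $q$. Finally, define
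\[
m=\Big\lfloor\frac q{2s}\Big\rfloor,\qquad m_*=1+\frac d{2k},\qquad \gamma=\frac{2k+d}{2k+2d},\qquad \gamma_j=\frac{2jk}{2jk+d}.
\]
Thus $\gamma>1/2$, the lag-window exponent is $\gamma_1$, and $\gamma_m<\gamma$ exactly when $m<m_*$.

\begin{theorem}\label{main}
Let $s\ge2$, $k\ge1$ and $q\ge2s$.
\begin{itemize}
\item[(i)] If $m>m_*$, then $R_N\asymp N^{-\gamma}$. If $m=m_*$, then $N^{-\gamma}\lesssim R_N\lesssim N^{-\gamma}\log N$.
\item[(ii)] If $m<m_*$, there is $\delta=\delta(s,q,k)>0$ such that
\[
\max\{N^{-\gamma+\delta},N^{-\gamma_{2m}}\}\lesssim R_N\lesssim N^{-\gamma_m}.
\]
\item[(iii)] If $q\le2s+1$, or if $q<4s$ and $2k\ge d$, then $R_N\asymp N^{-\gamma_1}$.
\end{itemize}
The estimator (\ref{est}) attains all the upper bounds.
\end{theorem}

\begin{remark}
The exponent $\gamma$ is therefore attainable if and only if $q\ge2s\lceil m_*\rceil$. For fixed $k$ this number grows quadratically in $s$. If $q/s$ stays bounded, then $\gamma_{2m}\to0$ as $s\to\infty$, and the curse of dimensionality affects every estimator.
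\end{remark}

\begin{remark}
The theorem is unchanged if the weight $\|\tau\|^k$ is imposed at every order up to $q$. The processes in the lower bounds satisfy that stronger condition and have finite moments of all orders. No mixing condition is imposed on $\cP$, so the theorem describes what cumulant conditions alone provide.
\end{remark}

The next theorem shows that the gain cannot come from a better window or bandwidth. It also shows that the gain concerns typical frequencies and is not available at every prescribed one.

\begin{theorem}\label{windows}
The following hold for every $q\ge2s$.
\begin{itemize}
\item[(i)] Let $\lambda$ be continuous at $0$, with $\lambda(0)=1$ and $\lambda(x)\to0$ as $\|x\|\to\infty$. Let
\[
\hat f_B(\omega)=(2\pi)^{-d}\sum_{\|\tau\|<N}\lambda(\tau/B)\widehat C(\tau)e^{-i\tau\cdot\omega},
\]
where $B>0$ may depend on the data and on the true process. Then $\sup_\cP\E\|\hat f_B-f\|^2\gtrsim N^{-\gamma_1}$, with a constant that also depends on $\lambda$.
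\item[(ii)] Every estimator of $f(0)$ has maximal mean square error $\gtrsim N^{-\gamma_1}$ over $\cP$.
\end{itemize}
\end{theorem}

\section{A Threshold Selection Procedure}

The thresholds above use $k$. The empirical rule of \cite{Politis,BP} avoids this by finding a radius beyond which the sample cumulants look like noise. We apply a similar comparison within each shell, in the form of a discrepancy principle: remove as much as noise could account for.

\begin{quote}
\textsc{Threshold Selection Algorithm}\\
Fix $\Lambda\ge1$, and let $p=2s+2$ and $n_j=|S_j|$. Take for $x_j$ the largest $x\in[0,\max_{S_j}|\widehat C|]$ such that
\begin{equation}\label{rule}
\sum_{\tau\in S_j}\min\{|\widehat C(\tau)|,x\}^p\le\Lambda\,n_j\Big(1+\frac{n_j}{\sqrt N}\Big)N^{-p/2}.
\end{equation}
Use these thresholds in (\ref{est}).
\end{quote}

\begin{theorem}\label{adapt}
Let $q\ge4s(s+1)$. There is $\Lambda_0=\Lambda_0(s,K)$ such that, for all $\Lambda\ge\Lambda_0$ and all $k\ge1$, the resulting estimator satisfies
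\[
\sup_{\cP(q,k,K)}\E\|\hat f-f\|^2\lesssim\Lambda^{1/(s+1)}N^{-\gamma},
\]
with a constant independent of $\Lambda$.
\end{theorem}

\begin{remark}
For fixed $\Lambda\ge\Lambda_0$ this is the minimax rate for every $k$. If no bound on $K$ is known, $\Lambda$ may tend to infinity arbitrarily slowly, at a correspondingly small cost.
\end{remark}

\section{Bispectrum}

When $2k>d$ we have $1<m_*<2$, and Theorem \ref{main} gives the exact order of $R_N$ for every $q$. It is $N^{-\gamma_1}$ for $q<4s$ and $N^{-\gamma}$ for $q\ge4s$. This covers the bispectrum with $k>1$ and its two neighbors in the table.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|cc|cc|}
\hline
 & $q$ & $R_N$ & $q$ & $R_N$\\ \hline
spectrum, $k\ge1$ & $4$--$7$ & $N^{-2k/(2k+1)}$ & $\ge8$ & $N^{-(2k+1)/(2k+2)}$\\
bispectrum, $k>1$ & $6$--$11$ & $N^{-k/(k+1)}$ & $\ge12$ & $N^{-(k+1)/(k+2)}$\\
trispectrum, $k>3/2$ & $8$--$15$ & $N^{-2k/(2k+3)}$ & $\ge16$ & $N^{-(2k+3)/(2k+6)}$\\ \hline
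\end{tabular}
\end{center}

For the bispectrum, the twelfth cumulant condition is worth one full degree of smoothness. When $k=1$ the rate is $N^{-1/2}$ for $6\le q\le11$ and $N^{-2/3}$ for $q\ge18$. In between it is $N^{-2/3}$ up to a logarithmic factor.

The number twelve has a simple explanation. Condition (\ref{class}) permits an isolated cumulant of size $M^{-k}$ at any of about $M^2$ lags. To find it, one must know that noise of that size is rare, and the fourth moment of $\widehat C(\tau)$ involves cumulants of order twelve. With only eleven conditions, for $M\asymp N^{1/(2k+2)}$, there is a process whose moments up to order eleven are those of independent variables and which imitates such an isolated cumulant with probability bounded away from zero.

\section{Conclusions}

Under cumulant summability, the curse of dimensionality in integrated error can be removed, and the number of conditions assumed governs whether it can. The lag-window rate is optimal under the $2s$ conditions that control a variance, and the best possible exponent is reached at $q=2s\lceil m_*\rceil$. Two points are left open: the logarithm at $m=m_*$, and the exact exponent in those cases of Theorem \ref{main}(ii) not covered by part (iii).

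\appendix
\section{Technical proofs}

We write $\|\cdot\|_p$ for the $\ell_p$ norm of an array or the $L_p$ norm of a random variable, and $\He_j$ for the monic Hermite polynomials. Four known facts are used.

\begin{itemize}
\item[(F1)] \emph{Diagram formula} \cite{GS}. The Appell product ${:}Y_1\cdots Y_j{:}$ is the coefficient of $z_1\cdots z_j$ in the formal series $e^{z\cdot Y}/\E e^{z\cdot Y}$. Write several Appell products as the rows of a table. Their joint moment is the sum, over partitions of the table with no block contained in one row, of the products of the cumulants of the blocks. Their joint cumulant is the same sum restricted to partitions that connect the rows.
\item[(F2)] \emph{Conditioning} \cite{B69}. One has $\cum(Y_1,\dots,Y_j)=\sum_\pi\cum\big(\cum(Y_i,i\in B\mid U):B\in\pi\big)$, summed over partitions $\pi$. This is an algebraic identity, so it also holds for formally prescribed conditional cumulants.
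\item[(F3)] \emph{Hypercontractivity} \cite[Chapters 9 and 11]{OD}. On polynomials of bounded degree in independent uniform signs and standard normal variables, all $L_p$ norms with $1\le p<\infty$ are equivalent. The constants do not depend on the number of variables.
\item[(F4)] \emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tropp}. If independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their sum has mean $vI$, then the norm of the sum exceeds $2v$ with probability at most $n(e/4)^{v/R}$.
\end{itemize}

\begin{lemma}\label{noise}
Let $\xi_\tau=\sqrt N(\widehat C(\tau)-C(\tau))$, and let $p$ be even. Uniformly over $\cP$ and $\|\tau\|\le N/2$, we have $\E\xi_\tau^p\lesssim1$ if $ps\le q$. If $2ps\le q$, then for every set $S$ of such lags,
\[
\var\Big(|S|^{-1}\sum_{\tau\in S}\xi_\tau^p\Big)\lesssim|S|^{-1}+N^{-1/2}.
\]
The constants depend only on $s,p,K$.
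\end{lemma}

\pf{Proof of Lemma \ref{noise}}
For nonempty $B\subset\{1,\dots,s\}$, let
\[
\zeta_B(\tau)=\frac{\sqrt N}{|\mathcal T(\tau)|}\sum_{t\in\mathcal T(\tau)}{:}\prod_{i\in B}X_{t+\tau_i}{:}\,,
\]
and write $\zeta_\tau$ when $B$ is the full set. Divide the empirical moment generating series by the true one and take logarithms. This gives
\begin{equation}\label{lin}
\xi_\tau=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,N^{(1-|\pi|)/2}\prod_{B\in\pi}\zeta_B(\tau).
\end{equation}
The $\zeta_B$ are centered. Take $h\ge2$ of them, at arbitrary lags and with $\sum|B|\le q$, and apply (F1) to their summands at times $t_1,\dots,t_h$. For a connected partition and fixed $t_1$, the time differences within blocks determine $t_2,\dots,t_h$. The sum over $t_2,\dots,t_h$ is thus bounded by a product of the sums in (\ref{class}), and the joint cumulant is $O(N^{1-h/2})$. So all joint moments with $\sum|B|\le q$ are bounded, and (\ref{lin}) gives the first claim.

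If $2ps\le q$, the same bounds give
\[
\cov(\xi_\tau^p,\xi_{\tau'}^p)=\cov(\zeta_\tau^p,\zeta_{\tau'}^p)+O(N^{-1/2})=O\big(|\cov(\zeta_\tau,\zeta_{\tau'})|+N^{-1/2}\big).
\]
Moreover,
\[
\sum_{\tau'\in S}|\cov(\zeta_\tau,\zeta_{\tau'})|\lesssim\sum_{u\in\mathbb Z^s}\big|\cov({:}X_{\tau_1}\cdots X_{\tau_s}{:}\,,{:}X_{u_1}\cdots X_{u_s}{:})\big|\lesssim1,
\]
since every block in (F1) contains one of the fixed times $\tau_i$. \qed

\pf{Proof of Theorem \ref{main}, upper bounds}
By Parseval's identity, $(2\pi)^d\|\hat f-f\|^2$ is the squared $\ell_2$ error of the coefficients. The lags outside the shells contribute $O(N^{-k})=O(1/N)$. On a shell $S_j$, let $\widetilde C$ be the thresholded array and put $\Delta=\widetilde C-C$. For $p\ge2$, the soft threshold of $y$ at $x$ minimizes the convex function $c\mapsto|y-c|^p+px^{p-1}|c|$. Hence, with norms taken over $S_j$,
\begin{equation}\label{soft}
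\|\widehat C-\widetilde C\|_p^p+px_j^{p-1}\|\widetilde C\|_1\le\|\widehat C-C\|_p^p+px_j^{p-1}\|C\|_1 .
\end{equation}
H\"older's inequality gives
\begin{equation}\label{holder}
\|\Delta\|_2^2\le\min\Big\{n_j^{1-2/p}\|\Delta\|_p^2,\ \|\Delta\|_1^{\frac{p-2}{p-1}}\|\Delta\|_p^{\frac p{p-1}},\ \|\Delta\|_1^2\Big\},\qquad n_j=|S_j|.
\end{equation}

Either $x_j=0$ or $\|\widetilde C\|_1=r_j\ge\|C\|_1$. In both cases $\|\Delta\|_p\le2\|\widehat C-C\|_p$ by (\ref{soft}), and $\|\Delta\|_1\le2r_j$. Take $p=2m$, and put $M=2^j$ and $M_*=N^{1/(2k+2d)}$. Lemma \ref{noise} and Jensen's inequality give
\[
\E\|\Delta\|_2^2\lesssim\min\big\{M^d/N,\ N^{-\gamma}(M/M_*)^\rho,\ M^{-2k}\big\},\qquad\rho=\frac{d-k(2m-2)}{2m-1}.
\]
The first two terms equal $N^{-\gamma}$ at $M=M_*$. The sum over dyadic $M$ is therefore $O(N^{-\gamma})$ if $\rho<0$, that is, if $m>m_*$. It is $O(N^{-\gamma}\log N)$ if $\rho=0$. If $\rho>0$, the last two terms meet at $M^{2mk+d}=N^m$, and the sum is $O(N^{-\gamma_m})$. \qed

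\bigskip
The lower bounds use two families of processes. For an integer $M\le\sqrt N$ tending to infinity, put
\[
I=\prod_{l=1}^d\{2lM,\dots,2lM+M-1\},\qquad n=|I|=M^d,\qquad D=(2d+1)M,\qquad r=M^{-k}.
\]
Let $U_t^{(l)}$, for $1\le l\le d$ and $t\in\mathbb Z$, be independent uniform signs, and let $\chi_t^\tau=\prod_lU^{(l)}_{t+\tau_l}$ for $\tau\in I$. Note that $\chi_t^\tau$ and $\chi_u^{\tau'}$ can share a sign only if $|t-u|<M$. Every process below has the form
\[
X_t=V_t+\sum_{l=1}^dU_t^{(l)}.
\]
For $\theta\in\mathbb R^I$ with $\|\theta\|_1\le r$, the process $X^\theta$ has
\[
V_t=Z_t+h_t,\qquad h_t=\sum_{\tau\in I}\theta_\tau\chi_t^\tau,
\]
where the $Z_t$ are independent standard normal variables, independent of the signs. In particular $X^0$ is an i.i.d.\ sequence.

For the second family, fix a bounded $\psi$ with $\E\psi(Z_0)\He_j(Z_0)=1_{\{j=1\}}$ for $0\le j\le q$. A suitable polynomial times $1_{[-1,1]}$ will do. For $\tau\in I$ and $\sigma=\pm1$, the process $X^{\tau,\sigma}$ has the $V_t$ independent given the signs, with density $1+\sigma r\chi_t^\tau\psi(v)$ relative to the standard normal law.

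\begin{lemma}\label{families}
\begin{itemize}
\item[(a)] Let $\kappa^\theta$ denote joint cumulants of the coordinates $V_t,U_t^{(l)}$ of the first family. For $2\le j\le q$ and each coordinate $i_1$,
\[
\sum_{i_2,\dots,i_j}|\kappa^\theta(i_1,\dots,i_j)-\kappa^0(i_1,\dots,i_j)|\lesssim\|\theta\|_1.
\]
This remains true after conditioning on any collection of the signs.
\item[(b)] For $X^\theta$ we have $C(\tau)=\theta_\tau$ on $I$. For $X^{\tau,\sigma}$ we have $C(\tau)=\sigma r$, and $C(\tau')=0$ when $0<\|\tau'\|\le M$.
\item[(c)] In both families, $C_j$ is within $O(r)$ in $\ell_1$ of the corresponding function for $X^0$, and it vanishes at lags of norm greater than $jD$.
\end{itemize}
\end{lemma}

\pf{Proof of Lemma \ref{families}}
(a) Expand by multilinearity. The $Z_t$ affect only variances, and cancel in the difference. Each remaining term is a nonempty product of entries of $\theta$ times a bounded cumulant of $j$ monomials in the signs. That cumulant vanishes unless the monomials are connected through shared random signs. Given $i_1$ and the labels $\tau$, there are $O(1)$ connected placements. Summing over labels, the terms of degree $i$ in $\theta$ contribute $O(\|\theta\|_1^i)$. This proves (a), and also (c) for $X^\theta$.

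(b) For $\tau\in I$, the times $0<\tau_1<\dots<\tau_d$ are more than $M$ apart. In the expansion of $C(\tau)$, different factors $\chi$ therefore share no sign. A cumulant vanishes if some sign occurs only once, so each $\chi$ needs $d$ single signs of its own. As there are $d+1$ arguments, the only nonzero term is $\theta_\tau\cum(U^{(1)}_{\tau_1},\dots,U^{(d)}_{\tau_d},\chi_0^\tau)=\theta_\tau$.

For $X^{\tau,\sigma}$, the vectors $(V_t,U^{(1)}_{t+\tau_1},\dots,U^{(d)}_{t+\tau_d})$ are i.i.d.\ in $t$. Their density relative to the law for $X^0$ is $1+O(r)$, and their joint cumulant is $\sigma r$. A cumulant of $X^{\tau,\sigma}$ vanishes unless its times lie in one translate of $\{0,\tau_1,\dots,\tau_d\}$. This gives the rest of (b) and (c). \qed

\medskip
Since $rD^k\lesssim1$, part (c) shows that both families satisfy (\ref{class}) with a constant independent of $N$. Multiplying by a small fixed number puts them in $\cP$ and changes risks by a fixed factor. We suppress this scaling.

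Next we modify $X^\theta$ without changing its moments. Let $L$ be the multiple of $M$ in $[2N,2N+M)$. Partition $\mathbb Z$ into translates of the \emph{segment} $\{1-(q+1)D,\dots,L+(q+1)D\}$, and call $\{1,\dots,L\}$ its \emph{core}. Call a sign \emph{frozen} if its time is among the first $D$ of a segment. Given the frozen signs, different segments are independent. If $t$ is within $qM$ of a core, then $h_t$ involves no frozen sign.

Let $Y$ be the vector of the $V_t$ and the unfrozen signs of one segment. Let $\mu=\mu^\theta$ be its conditional law, which depends on the frozen signs of that segment and the next. Polynomials in $Y$ are taken to be multilinear in the signs.

Let $\mu'$ be a subprobability measure for $Y$, possibly depending on the same frozen signs. Define a measure $\cL(\mu')$ on $\mathbb R^N$ as follows: draw the frozen signs uniformly, draw $Y$ from $\mu'$, and record $N$ consecutive values of $X$ at a uniformly chosen position inside the core.

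\begin{lemma}\label{replace}
Suppose $\mu'$ has finite moments of all orders and, uniformly in the frozen signs,
\begin{equation}\label{close}
|\mu'(P)-\mu(P)|\lesssim\|P\|_{L_2(\mu)}\qquad\text{for all polynomials $P$ of degree at most $q$}.
\end{equation}
Then there is a strictly stationary $X^*$ whose joint moments up to order $q$ equal those of $X^\theta$, and whose sample law dominates $c\,\cL(\mu')$ for a constant $c>0$.
\end{lemma}

\pf{Proof of Lemma \ref{replace}}
Under $\mu$, the variable $P$ is a polynomial of degree at most $qd$ in the signs and the $Z_t$. By (F3), the left side of (\ref{close}) is at most $c_1\|P\|_{L_1(\mu)}$. The Hahn--Banach theorem gives $g$ with $|g|\le c_1$ and $\mu'(P)-\mu(P)=\mu(gP)$ for all these $P$. Hence
\[
\nu=\frac{\mu'+(c_1-g)\mu}{1+c_1}
\]
is a probability measure. It dominates $\mu'/(1+c_1)$ and has the same moments as $\mu$ up to degree $q$.

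Keep the frozen signs i.i.d., and given them draw the segments independently from $\nu$. No joint moment of order at most $q$ changes. The resulting law is periodic in time, so a uniform random shift over one period makes it strictly stationary, again without changing those moments. The sample falls inside a core with probability at least $1/3$ for large $N$. \qed

\medskip
The following lemma is how we verify (\ref{close}) when $\mu$ is not a product measure.

\begin{lemma}\label{appell}
Let $\widetilde\E$ be a linear functional on polynomials in $Y$, with $\widetilde\E1=1$ and formal cumulants $\tilde\kappa$. Let $\kappa$ denote the cumulants of $\mu$. Suppose $\sum(\tilde\kappa-\kappa)^2\lesssim1$, where the sum is over tuples of at most $q$ coordinates with no repeated sign. Then $|\widetilde\E P-\mu(P)|\lesssim\|P\|_{L_2(\mu)}$ whenever $\deg P\le q$.
\end{lemma}

\pf{Proof of Lemma \ref{appell}}
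Write $P=\sum c_\alpha\mathcal A_\alpha$ in the Appell polynomials of $\mu$, indexed by multisets $\alpha$ of at most $q$ coordinates with no repeated sign. Let $G^\theta$ be their Gram matrix. For $\theta=0$ they are products of signs and Hermite polynomials, so $G^0$ is diagonal with entries at least one. By (F1), $G^\theta(\alpha,\alpha')$ is a sum of products of cumulants, each involving a coordinate of $\alpha$. Lemma \ref{families}(a), whose proof applies to every fixed order, gives $\sum_{\alpha'}|G^\theta(\alpha,\alpha')-G^0(\alpha,\alpha')|\lesssim r$. Both matrices are symmetric, so $G^\theta\succeq I/2$ for large $M$. Thus $\sum c_\alpha^2\le2\|P\|^2_{L_2(\mu)}$.

The generating series of the numbers $\widetilde\E\mathcal A_\alpha$ is the exponential of the difference of the two cumulant series. So $\widetilde\E\mathcal A_\alpha$ is a sum, over partitions of $\alpha$, of products of entries of $\tilde\kappa-\kappa$. It follows that $\sum_{\alpha\ne\emptyset}(\widetilde\E\mathcal A_\alpha)^2\lesssim1$. Since $\mu(P)=c_\emptyset$, the Cauchy--Schwarz inequality completes the proof. \qed

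\medskip
Two further observations are needed. First, let $A$ be the $L\times n$ matrix $(\chi_t^\tau)$ with $t$ in the core, and let $\cE=\{\|A\|_{\rm op}^2\le2L\}$. The rows of $A$ have squared norm $n$ and identity second moment matrix. Rows in one residue class modulo $M$ are independent. By (F4),
\[
\Pr(\cE^c)\le Mn\,(e/4)^{L/(Mn)},
\]
which is smaller than every power of $1/N$ if $Mn\le N^{1-\epsilon}$ for some fixed $\epsilon>0$.

Assume this, and define $\widetilde\E$ by keeping the signs uniform and prescribing conditional cumulants for $V$. Suppose these are bounded by a power of $N$, and that on $\cE$ they belong to a probability law. Let $\tilde\mu$ be the resulting measure restricted to $\cE$. Expanding $P$ in Hermite polynomials of $V-h$ gives $|\widetilde\E(P\mid U)|\le N^{O(1)}\mu(P^2\mid U)^{1/2}$. Therefore
\begin{equation}\label{event}
|\widetilde\E P-\tilde\mu(P)|\le N^{O(1)}\Pr(\cE^c)^{1/2}\|P\|_{L_2(\mu)}\lesssim\|P\|_{L_2(\mu)} .
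\end{equation}

Second, in a tuple $(t_1,\dots,t_J)$ of times in a segment, link two entries if they differ by less than $M$. Call the components \emph{clusters}, and call an unlinked entry \emph{isolated}. There are $O(N^cM^{J-c})$ tuples with $c$ clusters. If $e$ entries are isolated, then $c\le(J+e)/2$. In a product $\prod_i\chi_{t_i}^{\tau^i}$, the $d$ signs of an isolated entry occur exactly once.

\pf{Proof of Theorem \ref{main}, lower bounds $N^{-\gamma}$ and $N^{-\gamma+\delta}$}
Let $2\le a\le N^\eta$, where $\eta=\eta(s,q,k)>0$ is small. We show that, for every $m\ge1$,
\begin{equation}\label{goal}
R_N\gtrsim N^{-\gamma}a^{(d-(2m-2)k)/(d+k)}.
\end{equation}
Taking $a=2$ gives $R_N\gtrsim N^{-\gamma}$. If $m<m_*$, the power of $a$ is positive, and $a=N^\eta$ gives $R_N\gtrsim N^{-\gamma+\delta}$.

Set $M=\lfloor(a^{2m-1}\sqrt N)^{1/(d+k)}\rfloor$, $w=\lceil a^{2m}\rceil$ and $b=2m+2$, so that $q<bs$. Now $n^2M/N$ is at most a fixed power of $a$ times $N^{(1-2k)/(2d+2k)}$. For small $\eta$ we therefore have
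\begin{equation}\label{small}
a^{2q}(n^2M/N)^{1/2}\le1,\qquad Mn\le N^{1-\epsilon},\qquad w\le n.
\end{equation}

\emph{Step 1: a sequence problem.} Choose a symmetric law with mass $c_0$ at $0$, mass $c_0a^{-2m}$ at each of $\pm a$, and the same moments as $\mathcal N(0,1/2)$ up to order $2m+1$. This is possible for a small $c_0>0$ independent of $a$. Indeed, the atoms contribute $O(c_0)$ to the moments of orders $0,2,\dots,2m$. These contributions can be cancelled by multiplying the normal density by $1+g$, with $g$ even and $|g|=O(c_0)$. The cumulants $\varkappa_j$ of this law satisfy $\varkappa_2=1/2$, $\varkappa_j=0$ for $3\le j<b$, and $|\varkappa_j|\lesssim a^j$. Let $\beta_\tau$, $\tau\in I$, be independent with this law.

Choose $\lfloor n/w\rfloor$ disjoint groups of $w$ lags in $I$. Independently in each group, put $\theta_\tau=a/\sqrt L$ at one uniformly chosen lag. Let $\theta$ vanish elsewhere. Then $\|\theta\|_1\le r$ and $\|\theta\|_2^2\le na^2/L$.

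Suppose $y=\sqrt L\,\theta+\beta$ is observed. In each group, with probability bounded below, $\beta$ vanishes at the chosen lag and equals $a$ at exactly one other lag. Given this event and $y$, the two lags with $y_\tau=a$ are equally likely to be the chosen one. So the Bayes risk for $\theta$ under squared $\ell_2$ loss is at least a constant times
\begin{equation}\label{bayes}
\frac nw\cdot\frac{a^2}L\asymp N^{-\gamma}a^{(d-(2m-2)k)/(d+k)}.
\end{equation}

\emph{Step 2: embedding.} Fix $\theta$. On $\cE$, generate $V$ in the core as
\[
V=G+Ay/\sqrt L,\qquad G\mid U\sim\mathcal N\big(0,\,I-AA^\top/(2L)\big),
\]
with $G$ conditionally independent of $\beta$. Outside the core keep $V_t=Z_t+h_t$. Call the resulting subprobability measure $\mu'_\theta$. Then $\cL(\mu'_\theta)$ is $\Pr(\cE)$ times the law of a randomization of $y$, and this randomization does not depend on $\theta$.

Suppose (\ref{close}) holds uniformly in $\theta$. Lemmas \ref{families} and \ref{replace} then give processes in $\cP$ with $C=\theta$ on $I$ whose sample laws dominate $c\,\cL(\mu'_\theta)$. Parseval's identity and (\ref{bayes}) yield (\ref{goal}).

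Given the signs, $V$ has mean $h$ and identity covariance. For $j\ge3$, its conditional cumulant at $t_1,\dots,t_j$ is
\[
F(t_1,\dots,t_j)=\varkappa_jL^{-j/2}\sum_{\tau\in I}\chi^\tau_{t_1}\cdots\chi^\tau_{t_j}
\]
if all these times are in the core, and is zero otherwise. Use the same formulas off $\cE$ to define $\widetilde\E$. By (\ref{event}), it remains only to verify the hypothesis of Lemma \ref{appell}.

\emph{Step 3: the cumulant differences.} Consider the coordinates $V_{t_1},\dots,V_{t_J}$ together with $i$ distinct signs $U_1,\dots,U_i$, where $J+i\le q$. By (F2), $\tilde\kappa-\kappa$ is a sum of terms
\begin{equation}\label{term}
\cum\big((F_B)_{B\in\pi},U_1,\dots,U_i\big).
\end{equation}
Here $\pi$ partitions $\{1,\dots,J\}$ into $j_0\ge0$ singletons and $j_1\ge1$ \emph{large} blocks of size at least $b$. For a singleton, $F_B$ is the corresponding $h_t$. For a large block it is $F(t_l,l\in B)$. Blocks of size two have nonrandom conditional cumulants and contribute nothing to the difference. There are $O(1)$ choices of $J,i,\pi$, so we fix one.

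A nonzero term requires its arguments to be connected through shared signs. Hence no singleton is isolated, and all times lie within $qM$ of the core. In particular, no frozen sign occurs, and $\|h_t\|_2^2=\|\theta\|_2^2$.

If $e$ entries are isolated, their $de$ signs must appear among $U_1,\dots,U_i$. Thus $J+de\le q<b+bd$. Since $J\ge b$, we get $e\le b-1$.

Call a large block \emph{degenerate} if each time occurs in it an even number of times. Let $j_2\le j_1$ be the number of such blocks. In a nondegenerate large block, different $\tau$ give different monomials. So $\|F_B\|_2^2\lesssim(a^2/L)^{|B|}n$ for nondegenerate blocks and for singletons. For degenerate blocks the same bound holds with $n^2$ in place of $n$.

Expand (\ref{term}) into products of moments. By Parseval's inequality for the signs, H\"older's inequality and (F3), the sum of its squares over $U_1,\dots,U_i$ is
\[
\lesssim\prod_B\|F_B\|_2^2\lesssim a^{2q}N^{-J}n^{j_0+j_1+j_2}.
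\]
We claim that
\begin{equation}\label{count}
J-e\ge j_0+j_1+j_2 .
\end{equation}
In all cases $J-e\ge j_0+b(j_1-1)+1$. As $b\ge4$, this proves (\ref{count}) if $j_1\ge2$, and also if $j_1=1$ and $j_2=0$. If $j_1=j_2=1$, no entry is isolated, and $J-e\ge j_0+b$.

There are $O(N^J(M/N)^{(J-e)/2})$ tuples with $e$ isolated entries. By (\ref{count}) and (\ref{small}), their total contribution is
\[
\lesssim a^{2q}(n^2M/N)^{(J-e)/2}\le1 .
\]
This verifies the hypothesis of Lemma \ref{appell} and proves (\ref{goal}). \qed

\pf{Proof of Theorem \ref{main}, lower bounds $N^{-\gamma_{2m}}$ and $N^{-\gamma_1}$}
Now take $\theta=0$, so that $\mu$ is a product measure. Let $\mu_1$ have $\mu$-density
\[
\frac1{2n}\sum_{\tau\in I,\ \sigma=\pm1}\ \prod_{t=1}^L\big(1+\sigma r\chi_t^\tau\psi(V_t)\big).
\]
Then $\cL(\mu_1)$ is the average of the sample laws of the $X^{\tau,\sigma}$.

Suppose some $\mu'\ge\mu_1/2$ satisfies (\ref{close}). Lemma \ref{replace} gives a process in $\cP$ with $C=0$ on $I$ whose sample law dominates a constant multiple of that average. For any real estimate $\hat c_\tau$ of $C(\tau)$ we have $\hat c_\tau^2+(\hat c_\tau-\sigma r)^2\ge r^2/2$. Adding the risk at this process to the average risk at the $X^{\tau,\sigma}$ gives
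\begin{equation}\label{two}
R_N\gtrsim r^2 .
\end{equation}

To check (\ref{close}), we use the orthogonal basis $U_S\He_\alpha(V)$, where $U_S$ is a product of signs and $\He_\alpha(V)=\prod_t\He_{\alpha_t}(V_t)$. These polynomials have norm at least one. It is enough to bound the sum of squares of the values of $\mu'-\mu$ on basis elements of degree at most $q$; we call these values coefficients.

By the choice of $\psi$, the nonzero coefficients of $\mu_1-\mu$ occur at the monomials $\prod_{t\in T}V_t\chi_t^\tau$. Here $T$ is a nonempty subset of the core with $|T|$ even. Such a monomial has degree $s|T|$ and coefficient $r^{|T|}/n$, so only $|T|\le2m$ matters.

Take $M=\lceil N^{2m/(4mk+d)}\rceil$. Then $Lr^2\asymp n^{1/2m}$, and the sum of squares is at most $\sum_{j\le2m}(Lr^2)^j/n\lesssim1$. So $\mu'=\mu_1$ is admissible, and (\ref{two}) gives $R_N\gtrsim N^{-\gamma_{2m}}$.

For part (iii) we have $q<4s$, so only $|T|=2$ matters, and we cancel these coefficients. Take $M=\lceil(6N)^{1/(2k+d)}\rceil$. Then
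\[
2r^2L\le n,\qquad r^2\asymp n/N,\qquad nM/N\asymp M^{1-2k}.
\]
Define an $L\times L$ matrix by
\[
W_{tu}=\frac{r^2}n\sum_{\tau\in I}\chi_t^\tau\chi_u^\tau\quad(t\ne u),\qquad W_{tt}=0 .
\]
On $\cE$, the matrix $I-W=(1+r^2)I-(r^2/n)AA^\top$ is positive semidefinite. Let $\widetilde\E$ make $V$ conditionally centered normal, with covariance $I-W$ in the core and independent standard coordinates elsewhere. Let $\tilde\mu$ be its restriction to $\cE$, and put $\mu'=(\mu_1+\tilde\mu)/2$. By (\ref{event}), we may compute coefficients with $\widetilde\E$ in place of $\tilde\mu$.

The conditional means of the $\He_\alpha(V)$ have generating series $\exp(-z^\top Wz/2)$. Its quadratic terms cancel the coefficients of $\mu_1-\mu$ exactly. Let $\Pi_i$ be the projection onto sign polynomials of degree at most $i$. It remains to prove, for $2\le j\le q/2$, that
\begin{equation}\label{haf}
\sum_{t_1,u_1,\dots,t_j,u_j}\Big\|\Pi_{q-2j}\prod_{i=1}^jW_{t_iu_i}\Big\|_2^2\lesssim1 .
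\end{equation}
Since $\|W_{tu}\|_2^2\le r^4/n\asymp n/N^2$, each summand is $O((n/N^2)^j)$ by (F3). A tuple with $e$ isolated entries contributes only if $de\le q-2j$, and it has at most $j+\lfloor e/2\rfloor$ clusters. The tuples with at most $j$ clusters contribute
\[
\lesssim(n/N^2)^j(NM)^j\asymp M^{(1-2k)j}\le1 .
\]
If $q\le2s+1$, then $de\le2d-1$, so $e\le1$ and there are no other tuples.

Suppose instead that $q<4s$ and $2k\ge d$. Then $de\le4d-1$, so $e\le3$, and only the tuples with $j+1$ clusters remain. For $j\ge3$ they contribute
\[
\lesssim(N/M)M^{(1-2k)j}\lesssim M^{d+2-4k}\le1.
\]
For $j=2$ there are $O(N^3M)$ such tuples, each with one linked pair and two isolated entries. If the linked pair is $\{t_1,u_1\}$ or $\{t_2,u_2\}$, every monomial of $W_{t_1u_1}W_{t_2u_2}$ has degree $4d>q-4$, and the projection is zero.

Otherwise we may assume that the pair is $\{t_1,t_2\}$. The monomials $\chi^\tau_{t_1}\chi^\tau_{u_1}\chi^{\tau'}_{t_2}\chi^{\tau'}_{u_2}$ are distinct for distinct $(\tau,\tau')$, because $u_1$ and $u_2$ are isolated. Such a monomial has degree below $4d$ only if $t_1+\tau_l=t_2+\tau'_l$ for some $l$. This holds for at most $dn^2/M$ pairs $(\tau,\tau')$. The contribution is therefore
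\[
\lesssim N^3M\,(r^2/n)^4\,n^2/M\asymp n^2/N\asymp M^{d-2k}\le1 .
\]
This proves (\ref{haf}), and (\ref{two}) gives $R_N\gtrsim N^{-\gamma_1}$. \qed

\pf{Proof of Theorem \ref{windows}}
Take $M=\lceil N^{1/(2k+d)}\rceil$, so that $r^2\asymp n/N\asymp N^{-\gamma_1}$.

(i) Use $X^{\tau^0,1}$ for some $\tau^0\in I$. Its cumulants are summable at every fixed order, so Lemma \ref{noise} applies with $p=4$. Since $r\sqrt N\to\infty$, we have $|\widehat C(\tau^0)|\le3r/2$ with probability tending to one. On this event, if $|\lambda(\tau^0/B)|\le1/2$, the coefficient at $\tau^0$ has error at least $r/4$.

If instead $|\lambda(\tau^0/B)|>1/2$, then $B\gtrsim M$. Hence $\lambda(\tau/B)\ge1/2$ whenever $\|\tau\|\le cM$, for a fixed $c\in(0,1)$. Let $\Gamma$ consist of those lags in this ball for which $\tau_1,\dots,\tau_s$ are distinct. Then $|\Gamma|\asymp n$ and $C=0$ on $\Gamma$, so the squared coefficient error is at least $\sum_\Gamma\xi_\tau^2/(4N)$.

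For $X^0$ and $\tau\in\Gamma$, the summands of $\zeta_\tau$ are uncorrelated with variance $s^s$. By (F1), Lemma \ref{families}(c) and (\ref{lin}), our process therefore has $\E\xi_\tau^2\ge s^s-o(1)$ uniformly on $\Gamma$. Also $\E\xi_\tau^4\lesssim1$. By the Paley--Zygmund inequality, $\sum_\Gamma\xi_\tau^2\gtrsim n$ with probability bounded below. So with probability bounded below, the loss is $\gtrsim N^{-\gamma_1}$ for all $B$ simultaneously.

(ii) Compare $X^0$ with $X^\theta$, where $\theta_\tau=r/n$ for all $\tau\in I$. Even if the signs are revealed, the Kullback--Leibler divergence is only $N\|\theta\|_2^2/2=O(1)$. In the expansion used for Lemma \ref{families}(a), the nonzero terms of $C$ linear in $\theta$ consist of one $\chi$ and its $d$ signs, in any of $s!$ orders. The two values of $f(0)$ thus differ by $(2\pi)^{-d}(s!\,r+O(r^2))$. Le Cam's two-point inequality gives the result. \qed

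\pf{Proof of Theorem \ref{adapt}}
Fix a shell, and put $M=2^j$, $v=1+n_j/\sqrt N$ and $Q=n_j^{-1}\sum_{S_j}\xi_\tau^p$. Since $2ps\le q$, Lemma \ref{noise} allows us to choose $\Lambda_0\ge1$ with $\E Q\le\Lambda_0/2$. It also gives $\var Q\lesssim v/n_j$.

Suppose $Q\le\Lambda v$. Either $\widetilde C=0$ on the shell, or $x_j>0$ and equality holds in (\ref{rule}). In both cases $\|\widetilde C\|_1\le\|C\|_1$, by (\ref{soft}). Hence
\[
\|\Delta\|_1\le2r_j,\qquad\|\Delta\|_p\le2(\Lambda vn_j)^{1/p}N^{-1/2}.
\]
Because $M_*^d\le\sqrt N$, we have $v\lesssim\max\{1,(M/M_*)^d\}$. By (\ref{holder}),
\[
\|\Delta\|_2^2\lesssim\Lambda^{2/p}
\begin{cases}
M^d/N,& M\le M_*,\\
N^{-\gamma}(M/M_*)^{(2d-k(p-2))/(p-1)},& M>M_*.
\end{cases}
\]
As $k(p-2)\ge2s>2d$, these bounds sum to $O(\Lambda^{2/p}N^{-\gamma})$.

If $Q>\Lambda v$, then (\ref{rule}) gives $\|\Delta\|_p\le2\|\widehat C-C\|_p$. Also $Q\le2(Q-\E Q)$ in this case. Therefore
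\[
\|\Delta\|_2^2\le\frac{4n_j}NQ^{2/p}\le\frac{16n_j}N(\Lambda v)^{2/p-2}(Q-\E Q)^2 .
\]
The expected contribution is $\lesssim v^{2/p-1}/N\le1/N$ per shell. The total, $O(N^{-1}\log N)$, is negligible, as is the contribution of the lags outside the shells. \qed

\begin{thebibliography}{99}
\bibitem{AH} R. Averkamp and C. Houdr\'e. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. \emph{Ann. Statist.}, 33:2164--2193, 2005.
\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{BP} A. Berg and D. N. Politis. Higher-order estimation of $s$-th order spectra with flat-top lag-windows. arXiv:math/0612681, 2006.
\bibitem{BrP} R. C. Bradley and A. R. Pruss. A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.}, 119:3300--3318, 2009.
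\bibitem{B65} D. R. Brillinger. An introduction to polyspectra. \emph{Ann. Math. Statist.}, 36:1351--1374, 1965.
\bibitem{B69} D. R. Brillinger. The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.}, 21:215--218, 1969.
\bibitem{BR} D. R. Brillinger and M. Rosenblatt. Asymptotic theory of estimates of $k$-th order spectra. In \emph{Spectral Analysis of Time Series}, pages 153--188. Wiley, 1967.
\bibitem{DeJ} B. Delyon and A. Juditsky. On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.}, 3:215--228, 1996.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26:879--921, 1998.
\bibitem{GS} L. Giraitis and D. Surgailis. Multivariate Appell polynomials and the central limit theorem. In \emph{Dependence in Probability and Statistics}, pages 21--71. Birkh\"auser, 1986.
\bibitem{Neumann} M. H. Neumann. Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. \emph{J. Time Ser. Anal.}, 17:601--633, 1996.
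\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OZ} R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569, 2018.
\bibitem{PP} E. Paparoditis and D. N. Politis. Nonlinear spectral density estimation: thresholding the correlogram. \emph{J. Time Ser. Anal.}, 33:386--397, 2012.
\bibitem{Politis} D. N. Politis. Adaptive bandwidth choice. \emph{J. Nonparametr. Stat.}, 15:517--533, 2003.
\bibitem{Tang} R. Tang, A. R. Zhang, Y. Han, and W. B. Wu. Bandable cumulant tensors: optimal estimation and applications in non-Gaussian data modeling. arXiv:2608.10161, 2026.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\end{thebibliography}

\end{document}
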